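\documentclass[preprint,3p]{elsarticle}
\usepackage{bm,amsmath,amssymb,amsthm,times}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\mmse}{\texttt{mmse}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]

\begin{document}
\begin{frontmatter}
\title{A Short Derivation of the MMSE Estimator of the Norm of a Gaussian Vector with Randomly Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper revisits minimum mean square error (MMSE) estimation of the $l_2$ norm of an $n$-dimensional standard Gaussian vector that is observed in white Gaussian noise after all but $K$ randomly chosen entries are erased. Mukhopadhyay~\cite{M} obtained a series for the estimator given the erasure pattern by convolving $\chi^2$ densities and evaluating a hypergeometric integral. We derive the same series, for all $0\le K\le n$, from the exponential series and the independence of the length and direction of a standard Gaussian vector. The conditional density of the norm and its transforms are never computed. We also show that, for $0<K<n$, the formulas in~\cite{M} for the estimator with unknown pattern and for its error are incorrect, and we prove corrected versions. The three limits of the error stated there are true, and we give short proofs with explicit bounds.
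\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
We study the estimation of $\norm{\bm X}$ from the measurement
\begin{equation}
\label{eq:model}
\bm Y=\bm{BX}+\bm N,
\end{equation}
where $\bm X\sim\mathcal N(\bm 0,\bm I_n)$, $\bm N\sim\mathcal N(\bm 0,\sigma^2\bm I_n)$ and $\bm B$ are independent, $n\ge1$ and $\sigma>0$. The matrix $\bm B$ is diagonal with entries in $\{0,1\}$. The set $\supp(\bm B)$ of retained coordinates is uniformly distributed over the $K$-element subsets of $\{1,\dots,n\}$, for a fixed $0\le K\le n$.

Dytso et al.~\cite{DCP} found the MMSE estimator for $K=n$, and Mukhopadhyay~\cite{M} took up general $K$. The proof of the main result of~\cite{M}, its Theorem~2.1, convolves a central and a noncentral $\chi^2$ density, evaluates an integral of a ${}_0F_1$ function as a double series, and integrates the resulting density. Another route is offered by the classical representation of a positive Gaussian quadratic form as a mixture of scaled $\chi^2$ variables, due to Robbins and Pitman~\cite{RP} and Ruben~\cite{R62}. Such representations can also be proved by conditioning~\cite{R63} or by Laplace transforms; see~\cite{AG} for a recent treatment of complex forms. On this route one establishes the mixture, identifies its weights, and integrates a square root against each component. Both routes therefore expand a whole distribution in order to extract one moment.

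Here we compute that moment directly. After rescaling and symmetrizing, the posterior density of $\bm X$ is the standard Gaussian density times a sum of nonnegative homogeneous polynomials. Inserting the norm into the Gaussian mean of such a polynomial multiplies that mean by a ratio of gamma functions, and this gives the series of~\cite{M} term by term. The ingredients are classical. Separation of length from direction, and Gaussian means of homogeneous functions, occur in Ruben's work~\cite{R62}. Expanding a hyperbolic cosine is a standard way to treat the noncentral $\chi^2_1$ law; see~\cite[Section~3]{BG}. Our contribution is to apply them to the estimator itself, which removes the intermediate distributional calculation.

One part of~\cite[Theorem~2.1]{M} cannot be proved as printed. Its Eq.~(4) averages over the prior law of $\bm B$, where the law of $\bm B$ given $\bm Y$ is required. We prove that this equation fails for almost every measurement when $0<K<n$, replace it by the correct one, and prove the rest of the theorem in full. We also correct the error formula of~\cite[Theorem~2.2]{M} and prove the limits of~\cite[Theorem~2.3]{M} for the true estimator. All references to~\cite{M} are to the arXiv version, and none of its results is assumed.

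Throughout, $S$ and $T$ range over the $K$-element subsets of $\{1,\dots,n\}$, $S^c$ is the complement of $S$, and $\bm x_S$ is the restriction of $\bm x$ to $S$. We write
\[
J=n-K,\qquad q=\frac{\sigma^2}{\sigma^2+1},\qquad
z_S=z_S(\bm y)=\frac{\norm{\bm y_S}^2}{2\sigma^2(\sigma^2+1)}.
\]
The symbol $\bm G$ denotes a standard Gaussian vector, in $\real^n$ unless stated otherwise, and $f$ with a subscript denotes a density. We put $(a)_k=a(a+1)\cdots(a+k-1)$, $(a)_0=1$ and $0^0=1$. A $\chi^2$ variable with no degrees of freedom is $0$. Finally, $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ and ${}_3F_2(a,b,c;d,e;1)=\sum_{l\ge0}\frac{(a)_l(b)_l(c)_l}{(d)_l(e)_l\,l!}$.

\section{The MMSE Estimator and Its Error}
\label{sec:results}
We begin with the main theorem.

\begin{thm}
\label{thm:estimator}
In the model~\eqref{eq:model}, let $\bm y\in\real^n$ and let $\bm b$ be the value of $\bm B$ with support $S$. Then
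\begin{align}
\label{eq:chi}
\expect{\norm{\bm X}\mid\bm Y=\bm y,\bm B=\bm b}&=\expect{\sqrt{qU_1+U_2}}\\
\label{eq:series}
&=\sqrt2\,q^{\frac{J+1}2}e^{-z_S}\sum_{l=0}^\infty a_lz_S^l=:g(z_S),
\end{align}
where $U_1$ is noncentral $\chi^2$ with $K$ degrees of freedom and noncentrality $2z_S$, and $U_2\sim\chi^2_J$ is independent of $U_1$. Moreover, with $Z=z_{\supp(\bm B)}(\bm Y)$,
\begin{align}
\label{eq:estimator}
\expect{\norm{\bm X}\mid\bm Y=\bm y}&=\frac{\sqrt2\,q^{\frac{J+1}2}}{\sum_Se^{z_S}}\sum_{l=0}^\infty a_l\sum_Sz_S^l\\
\label{eq:alternate}
&=\sqrt2\,q^{\frac{J+1}2}\sum_{l=0}^\infty a_l\,\expect{e^{-Z}Z^l\mid\bm Y=\bm y}.
\end{align}
The coefficients are
\begin{equation}
\label{eq:al}
a_l=\frac1{l!}\sum_{k=0}^\infty\frac{\left(\frac J2\right)_k}{k!\,(\sigma^2+1)^k}\,
\frac{\Gamma\left(\frac{n+1}2+k+l\right)}{\Gamma\left(\frac n2+k+l\right)}.
\end{equation}
\end{thm}
\begin{proof}
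See Section~\ref{sec:proof-estimator}.
\end{proof}

\begin{rmk}
\label{rmk:estimator}
Eqs.~\eqref{eq:chi}, \eqref{eq:series} and~\eqref{eq:al} are exactly those of~\cite[Theorem~2.1]{M}. So is Eq.~\eqref{eq:alternate}, provided that its expectation is the conditional expectation given $\bm Y$. In~\cite{M} it is evaluated as a uniform average over $S$, which puts
\[
\bar g(\bm y)=\binom nK^{-1}\sum_Sg(z_S)
\]
in place of Eq.~\eqref{eq:estimator}. The two agree if $K\in\{0,n\}$ or $|y_1|=\dots=|y_n|$. In every other case $\bar g(\bm y)$ is strictly smaller than the MMSE estimator, as we show in~\ref{sec:appendix}.
\end{rmk}

Next we turn to the error $\mmse=\mathbb E\big[(\norm{\bm X}-\expect{\norm{\bm X}\mid\bm Y})^2\big]$.

\begin{thm}
\label{thm:mse}
In the model~\eqref{eq:model}, let $\Lambda(\bm y)=\binom nK^{-1}\sum_Se^{z_S(\bm y)}$ and $r_{\min}=\max\{0,2K-n\}$. Then
\begin{equation}
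\label{eq:mse}
\mmse=n-\frac{2q^{J+1}}{\binom nK}\sum_{r=r_{\min}}^K\binom Kr\binom J{K-r}\sum_{i,j\ge0}a_ia_jh^*_{ij}(r),
\end{equation}
where, for any $S,T$ with $|S\cap T|=r$,
\begin{equation}
\label{eq:h}
h^*_{ij}(r)=q^{K/2}\,\expect{\frac{z_S(\bm N)^i\,z_T(\bm N)^j}{\Lambda(\bm N)}}.
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-mse}.
\end{proof}

\begin{rmk}
\label{rmk:mse}
Theorem~2.2 of~\cite{M} has the form~\eqref{eq:mse} with other coefficients $h_{ij}(r)$. For $K=n$, Eq.~\eqref{eq:h} is a gamma integral with value $\sigma^n(n/2)_{i+j}(\sigma^2+2)^{-n/2-i-j}$, in agreement with~\cite{M}. For $0<K<n$, the formula of~\cite{M} exceeds the true error for all sufficiently small $\sigma$; see~\ref{sec:appendix}. We do not claim a closed form for Eq.~\eqref{eq:h} in that range of $K$.
\end{rmk}

Our last result concerns the limiting behavior of the error.

\begin{thm}
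\label{thm:limits}
Define
\begin{align*}
\varepsilon_0&=n-(n+J)\frac{B\left(\frac{n+J}2,\frac{n+1}2\right)}{B\left(\frac{n+J+1}2,\frac n2\right)}\,
{}_3F_2\left(\frac{n+1}2,\frac J2,-\frac12;\frac{n+J+1}2,\frac n2;1\right),\\
\varepsilon_\infty&=n-2\left(\frac{\Gamma\left(\frac{n+1}2\right)}{\Gamma\left(\frac n2\right)}\right)^2.
\end{align*}
The following hold in the model~\eqref{eq:model}.
\begin{enumerate}
\item $\varepsilon_0\le\mmse\le\varepsilon_0+n\sigma^2$. Hence $\mmse\to\varepsilon_0$ as $\sigma\to0$ with $K,n$ fixed.
\item $\varepsilon_\infty-K/(\sigma^2+1)\le\mmse\le\varepsilon_\infty$. Hence $\mmse\to\varepsilon_\infty$ as $\sigma\to\infty$ with $K,n$ fixed.
\item $\mmse/n\le1/(n+1)$. Hence $\mmse/n\to0$ as $n\to\infty$, uniformly in $K$ and $\sigma$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-limits}.
\end{proof}

\begin{rmk}
The three limits are those stated in~\cite[Theorem~2.3]{M}, where the third is taken with $\sigma$ and $K/n$ fixed. Our proof shows that the constant estimator $\expect{\norm{\bm X}}$ already satisfies the third bound. That limit therefore reflects the concentration of $\norm{\bm X}$ and does not measure the quality of the observations.
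\end{rmk}

\section{Proofs of the Theorems}
\label{sec:proofs}
We use one elementary identity. Write a standard Gaussian vector in $\real^d$ in polar coordinates, $\bm G=\norm{\bm G}\bm\Theta$. The length is independent of $\bm\Theta$ and has density proportional to $r^{d-1}e^{-r^2/2}$, so
\[
M_d(s):=\expect{\norm{\bm G}^s}=2^{s/2}\frac{\Gamma\left(\frac{d+s}2\right)}{\Gamma\left(\frac d2\right)}\qquad(s\ge0).
\]
In particular $\mathbb E[\norm{\bm G}^{2k}]=2^k(d/2)_k$, which also holds for $d=0$. If $P\ge0$ is homogeneous of degree $s\ge0$ and $s+p\ge0$, then
\begin{equation}
\label{eq:radial}
\expect{\norm{\bm G}^pP(\bm G)}=M_d(s+p)\,\expect{P(\bm\Theta)}=\frac{M_d(s+p)}{M_d(s)}\,\expect{P(\bm G)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:estimator}}
\label{sec:proof-estimator}
Given $\bm B=\bm b$, the vector $\bm W=\bm X-(1-q)\bm{bY}$ is jointly Gaussian with $\bm Y$ and uncorrelated with it, hence independent of it. Thus, given also $\bm Y=\bm y$,
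\begin{equation}
\label{eq:posterior}
\bm X=(1-q)\bm{by}+\bm W,
\end{equation}
where $\bm W$ has independent centered Gaussian entries, of variance $q$ on $S$ and $1$ on $S^c$. The mean $\bm\mu=(1-q)\bm{by}/\sqrt q$ of $\bm X/\sqrt q$ vanishes on $S^c$ and satisfies $\norm{\bm\mu}^2=2z_S$. Taking $U_1=\norm{\bm X_S}^2/q$ and $U_2=\norm{\bm X_{S^c}}^2$ gives Eq.~\eqref{eq:chi}.

The conditional density of $\bm X/\sqrt q$ at $\bm u$, divided by the standard Gaussian density, is
\[
q^{J/2}e^{-z_S}\,e^{\langle\bm\mu,\bm u\rangle}\,e^{(1-q)\norm{\bm u_{S^c}}^2/2}.
\]
Since the norm is even, we may replace $e^{\langle\bm\mu,\bm u\rangle}$ by $\cosh\langle\bm\mu,\bm u\rangle$ when computing its mean. Expanding this factor and the last one gives
\[
\expect{\norm{\bm X}\mid\bm Y=\bm y,\bm B=\bm b}=q^{\frac{J+1}2}e^{-z_S}\sum_{k,l\ge0}\expect{\norm{\bm G}P_{kl}(\bm G)},
\qquad
P_{kl}(\bm u)=\frac{\langle\bm\mu,\bm u\rangle^{2l}}{(2l)!}\cdot\frac{(1-q)^k\norm{\bm u_{S^c}}^{2k}}{2^kk!}.
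\]
All terms are nonnegative, so termwise integration is valid, and the sum converges because the left side is finite. The polynomial $P_{kl}$ is homogeneous of degree $2k+2l$. The two factors of $P_{kl}(\bm G)$ are independent, and $\langle\bm\mu,\bm G\rangle\sim\mathcal N(0,2z_S)$ has $2l$-th moment $(2l)!\,z_S^l/l!$. Eq.~\eqref{eq:radial} with $p=1$ therefore yields
\[
\expect{\norm{\bm G}P_{kl}(\bm G)}
=\sqrt2\,\frac{\Gamma\left(\frac{n+1}2+k+l\right)}{\Gamma\left(\frac n2+k+l\right)}\cdot\frac{z_S^l}{l!}\cdot\frac{(1-q)^k\left(\frac J2\right)_k}{k!}.
\]
As $1-q=1/(\sigma^2+1)$, this proves Eq.~\eqref{eq:series}.

Finally, given $\bm B=\bm b$, the entries of $\bm Y$ are independent centered Gaussians, of variance $\sigma^2+1$ on $S$ and $\sigma^2$ on $S^c$. Hence
\begin{equation}
\label{eq:likelihood}
f_{\bm Y\mid\bm B}(\bm y\mid\bm b)=q^{K/2}e^{z_S}f_{\bm N}(\bm y).
\end{equation}
By Bayes' rule, $S$ has posterior probability $e^{z_S}/\sum_Te^{z_T}$. Averaging Eq.~\eqref{eq:series} with these weights gives Eqs.~\eqref{eq:estimator} and~\eqref{eq:alternate}.\qed

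\subsection{Proof of Theorem~\ref{thm:mse}}
\label{sec:proof-mse}
By Eq.~\eqref{eq:likelihood}, $f_{\bm Y}=q^{K/2}\Lambda f_{\bm N}$. We square Eq.~\eqref{eq:estimator} and integrate its nonnegative terms against this density to get
\[
n-\mmse=\expect{\left(\expect{\norm{\bm X}\mid\bm Y}\right)^2}
=\frac{2q^{J+1}}{\binom nK^2}\sum_{S,T}\sum_{i,j\ge0}a_ia_j\,q^{K/2}\,\expect{\frac{z_S(\bm N)^i\,z_T(\bm N)^j}{\Lambda(\bm N)}}.
\]
By permutation symmetry, the last expectation depends on $S,T$ only through $r=|S\cap T|$. As in~\cite{M}, we group the pairs by $r$. Choosing $S$, then $S\cap T$, then $T\setminus S$ shows that there are $\binom nK\binom Kr\binom J{K-r}$ pairs for each $r_{\min}\le r\le K$. Eq.~\eqref{eq:mse} follows.\qed

\subsection{Proof of Theorem~\ref{thm:limits}}
\label{sec:proof-limits}
\subsubsection{Small and large noise}
Let $\psi(t)=\mathbb E[\sqrt{t^2+U}]$ for $t\ge0$, with $U\sim\chi^2_J$. This function is strictly increasing and $1$-Lipschitz, and $\expect{\norm{\bm X}\mid\bm B,\bm{BX},\bm N}=\psi(\norm{\bm{BX}})$. Since $\bm Y$ is a function of the conditioning variables, every square integrable estimator $\phi(\bm Y)$ satisfies
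\[
\expect{(\norm{\bm X}-\phi(\bm Y))^2}
=n-\expect{\psi(\norm{\bm{BX}})^2}+\expect{\left(\psi(\norm{\bm{BX}})-\phi(\bm Y)\right)^2}.
\]
The last term is nonnegative, and for $\phi(\bm Y)=\psi(\norm{\bm Y})$ it is at most $\mathbb E[\norm{\bm N}^2]=n\sigma^2$. For the first claim it remains to show that $\mathbb E[\psi(\norm{\bm{BX}})^2]=n-\varepsilon_0$.

Split a standard Gaussian vector $\bm G\in\real^{n+J}$ into blocks of sizes $K,J,J$, with squared norms $V,U,U'$. We use $V+U'=\norm{\bm G}^2-U$ and, following~\cite{M}, the binomial series of the square root:
\[
\expect{\psi(\norm{\bm{BX}})^2}=\expect{\sqrt{(V+U)(V+U')}}
=\sum_{l\ge0}\frac{\left(-\frac12\right)_l}{l!}\,\expect{\norm{\bm G}^{1-2l}\sqrt{V+U}\;U^l}.
\]
Termwise integration is valid because all terms with $l\ge1$ are nonpositive. Apply Eq.~\eqref{eq:radial} first with $(d,s,p)=(n+J,2l+1,1-2l)$ and then with $(d,s,p)=(n,2l,1)$. The last expectation becomes
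\[
\frac{M_{n+J}(2)}{M_{n+J}(2l+1)}\cdot\frac{M_n(2l+1)}{M_n(2l)}\cdot2^l\left(\frac J2\right)_l
=(n+J)\frac{B\left(\frac{n+J}2,\frac{n+1}2\right)}{B\left(\frac{n+J+1}2,\frac n2\right)}\cdot
\frac{\left(\frac{n+1}2\right)_l\left(\frac J2\right)_l}{\left(\frac{n+J+1}2\right)_l\left(\frac n2\right)_l}.
\]
The series thus sums to $n-\varepsilon_0$, as required.

For the second claim, note that $\varepsilon_\infty=n-M_n(1)^2=\Var(\norm{\bm X})$, so $\varepsilon_\infty-\mmse=\Var(\expect{\norm{\bm X}\mid\bm Y})\ge0$. Eq.~\eqref{eq:posterior} and the triangle inequality give $|g(z_S)-g(0)|\le(1-q)\norm{\bm y_S}$. Since $\expect{\norm{\bm X}\mid\bm Y}=\expect{g(Z)\mid\bm Y}$, it follows that
\[
\Var(\expect{\norm{\bm X}\mid\bm Y})\le\expect{(g(Z)-g(0))^2}\le(1-q)^2\,\expect{\norm{\bm{BY}}^2}=\frac K{\sigma^2+1}.
\]

\subsubsection{Large dimension}
The formula for $M_d$ gives $M_n(1)M_{n+1}(1)=n$, while $M_{n+1}(1)^2\le M_{n+1}(2)=n+1$. Therefore
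\[
\mmse\le\varepsilon_\infty=n-M_n(1)^2\le n-\frac{n^2}{n+1}=\frac n{n+1},
\]
which is the third claim.\qed

\section{Conclusion}
The series for the MMSE estimator of a Gaussian norm with missing entries follows from one expansion into homogeneous polynomials and the identity~\eqref{eq:radial}, with no separate treatment of $K=0$ or $K=n$. When the erasure pattern is unknown, the patterns must be weighted in proportion to $e^{z_S}$. For $0<K<n$ this changes the estimator and the exact error given in~\cite{M}, but the three limits stated there remain valid.

\appendix
\section{Justification of Remarks~\ref{rmk:estimator} and~\ref{rmk:mse}}
\label{sec:appendix}
This appendix is not used in the proofs of the theorems. If $K\in\{0,n\}$ there is only one set $S$, and $\bar g$ is the MMSE estimator. Assume from now on that $0<K<n$.

\emph{The estimator.} Replacing $x>0$ by $x+1$ multiplies $\Gamma(x+\frac12)/\Gamma(x)$ by $1+\frac1{2x}$. Hence $c_l=l!\,a_l$ is strictly increasing in $l$, and
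\[
g'(z)=\sqrt2\,q^{\frac{J+1}2}e^{-z}\sum_{l\ge0}(c_{l+1}-c_l)\frac{z^l}{l!}>0\qquad(z\ge0).
\]
By Eq.~\eqref{eq:estimator},
\[
\expect{\norm{\bm X}\mid\bm Y=\bm y}-\bar g(\bm y)
=\frac{\sum_{S,T}\left(e^{z_S}-e^{z_T}\right)\left(g(z_S)-g(z_T)\right)}{2\binom nK\sum_Se^{z_S}}.
\]
Each summand in the numerator is nonnegative and vanishes exactly when $z_S=z_T$. If all $|y_i|$ are equal, then so are all $z_S$. If $|y_i|\ne|y_j|$, choose $S$ containing $i$ but not $j$, and obtain $T$ by exchanging $i$ for $j$. Then $z_S\ne z_T$, so the difference is strictly positive.

\emph{The error.} The coefficients in~\cite[Eqs.~(24)--(26)]{M} are $h_{ij}(r)=\mathbb E[z_S^iz_T^je^{-z_S-z_T}]$, computed for a measurement with independent $\mathcal N(0,\sigma^2+1)$ entries. The value asserted in~\cite[Theorem~2.2]{M} is therefore
\[
\widetilde\varepsilon(\sigma)=n-\expect{\bar g\big(\sqrt{\sigma^2+1}\,\bm G\big)^2}.
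\]
At $\bm y=\sqrt{\sigma^2+1}\,\bm u$, Eq.~\eqref{eq:posterior} and the triangle inequality give
\[
\left|g(z_S)-\psi(\norm{\bm u_S})\right|\le\big(1-\sqrt{1-q}\big)\norm{\bm u_S}+\sqrt{qK}.
\]
So, as $\sigma\to0$, the variable $\bar g(\sqrt{\sigma^2+1}\,\bm G)$ converges in mean square to $\bar\psi=\binom nK^{-1}\sum_S\psi(\norm{\bm G_S})$. Since $\mathbb E[\psi(\norm{\bm G_S})^2]=n-\varepsilon_0$ for every $S$,
\[
\lim_{\sigma\to0}\widetilde\varepsilon(\sigma)=n-\expect{\bar\psi^2}
=\varepsilon_0+\binom nK^{-1}\sum_S\expect{\left(\psi(\norm{\bm G_S})-\bar\psi\right)^2}>\varepsilon_0.
\]
The inequality is strict because $\psi$ is strictly increasing and, almost surely, the norms $\norm{\bm G_S}$ are not all equal. By Theorem~\ref{thm:limits}, $\mmse\to\varepsilon_0$. Hence $\widetilde\varepsilon(\sigma)>\mmse$ for all sufficiently small $\sigma$.

\end{document}
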